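# Nonnegative deblurring is as hard as linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under periodic boundary conditions, an unconstrained Tikhonov deblurring problem is solved by a few fast Fourier transforms. When the solution must be nonnegative, as in constrained $\ell_p$–$\ell_q$ minimization, one resorts to iterations such as the modulus-based method. This paper shows that, in the worst case, the circulant structure then gives essentially no advantage over a general sparse matrix. We construct an explicit family of nonnegative point spread functions with two properties. First, a nonnegative Tikhonov problem for any matrix with $s$ nonzero entries and absolute row and column sums at most one reduces, for tolerance $\varepsilon$, to $(s/\eta)^{o(1)}\log(1/\varepsilon)$ deblurring problems with $s(s/\eta)^{o(1)}$ pixels and the same regularization parameter $\eta$. Lowering the exponent in the $\eta^{-1/2}$ cost of the modulus-based method, at nearly linear cost in the number of pixels, would therefore improve on the conjugate gradient bound for all such sparse least-squares problems. Second, the approximate solution of any linear program with $s$ nonzero entries and polynomially bounded data and solution reduces to one constrained $\ell_p$–$\ell_q$ problem with $s^{1+o(1)}$ pixels, whose regularization parameter and tolerance are polynomially small. The second result persists for point spread functions polynomially close to a Gaussian of width of order $\sqrt{\log s}$. The reductions are randomized and always correct.

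Keywords: modulus-based method, constrained minimization, image deblurring, circulant matrix, computational complexity

## 1. Introduction

The restoration of a blurred image with $n$ pixels is often formulated as the minimization problem

$$
\min_{x\geqslant 0}\mathcal J(x),\qquad \mathcal J(x)=\frac1p\|Ax-b\|_p^p+\frac{\mu}{q}\|Lx\|_q^q, \tag{1}
$$

where $A$ is the blurring matrix, $L$ is a regularization matrix, and $0<p,q\leqslant2$. Buccini, Pasha, and Reichel [1] treat a smoothed version of (1) by the majorization–minimization method of [2]. When $L^{\mathrm T}L=I$, each step requires the solution of a problem

$$
\min_{u\geqslant0}\ \|Bu-h\|^2+\eta\|u-c\|^2 \tag{2}
$$

with $B=A$. Here and below $\|\cdot\|$ denotes the Euclidean norm.

Periodic boundary conditions make $A$ block circulant with circulant blocks (BCCB) [3]. Without the constraint, the fast Fourier transform (FFT) then solves (2) in $\mathcal O(n\log n)$ operations, however small $\eta$ is. With the constraint, the modulus-based method [4–6] used in [1] still profits from the FFT, but its iteration bound is of order $\eta^{-1/2}$. Many other methods for imposing nonnegativity are available; see, e.g., [7–9]. We know of none whose worst-case bound for general BCCB matrices is substantially better than what fast matrix-vector products alone would give.

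It is natural to ask whether a better use of the Fourier structure can close this gap. Oracle lower bounds [10] do not decide the question, because they hide the matrix from the algorithm, whereas here all its eigenvalues and eigenvectors are known.

We show that the constraint cancels the benefit of the structure. There is an explicit sequence of BCCB blurring matrices $A_\nu$, depending only on a size parameter, for which the following hold.

* Let $B$ have $s$ nonzero entries and absolute row and column sums at most one. Then $B^{\mathrm T}B+\eta I$ is spectrally equivalent, within a factor $(s/\eta)^{o(1)}$, to a Schur complement of a principal submatrix of some $A_\nu^{\mathrm T}A_\nu+\eta I$ of order $s(s/\eta)^{o(1)}$ (theorem 6).
* Problem (2) for such matrices $B$ has the same complexity as for the matrices $A_\nu$, in both the size and $\eta$, up to subpolynomial factors. The exponent $1/2$ of the modulus-based method is therefore optimal among methods of nearly linear cost in $n$, unless the conjugate gradient bound can be improved for general sparse least-squares problems (theorem 7 and corollary 8).
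* For polynomially small $\mu$, solving (1) to high accuracy is at least as hard as approximately solving a general linear program with almost as many nonzero entries as the image has pixels (theorem 11).

General linear programs can be solved in matrix multiplication time [11, 12], and sparse linear systems in nearly quadratic time [13]. We know of no subquadratic high-accuracy algorithm for either problem. By the third result, even an $n^{1.99}$ algorithm for nonnegative BCCB deblurring, with polylogarithmic dependence on the remaining parameters, would provide one for both.

These are worst-case statements, and the point spread functions (PSFs) that we construct are not compactly concentrated. The results do not exclude faster methods for special PSFs or for typical data.

Reductions of this kind go back to Itai [14]. They were developed by Kyng and Zhang [15] for structured linear systems, and by Průša and Werner [16] and Ding *et al* [17] for structured linear programs. In these works the instance determines the sparsity pattern of the target matrix. A circulant matrix leaves no such freedom, and we encode the whole instance in the data.

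The closest precedent is the theorem of De Loera and Onn [18] that every rational polytope is a three-way transportation polytope with prescribed line sums. Their construction increases the size polynomially. We also use line sums, and we borrow from this area the exclusion of cells by zero sums [19] and the alternating moves on boxes [20]. Our use of random addresses is inspired by randomized routing [21]. The new ingredient is an embedding with a slowly growing number of directions, which has almost linear size and almost preserves the conditioning.

The paper proceeds as follows. Section 2 recalls the modulus-based method and fixes the cost model. Section 3 constructs the matrices $A_\nu$, and section 4 studies their principal submatrices. Section 5 treats problem (2), section 6 treats problem (1), and section 7 concludes.

## 2. The modulus-based method and its cost

Images are arrays on $\mathbb Z_N^2$, and $n=N^2$. A PSF is a nonnegative image whose entries sum to one. The associated blurring matrix is periodic convolution with the PSF. Throughout, $0<\eta\leqslant1$, $0<\varepsilon\leqslant 1/2$, and $s\geqslant2$.

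**Definition 1.** A matrix is *$s$-sparse* if it has at most $s$ rows, $s$ columns, and $s$ nonzero entries. It is *normalized* if the absolute values of its entries sum to at most one in every row and column. A vector $u\geqslant0$ *solves (2) with tolerance $\varepsilon$* if $\|u-u^*\|\leqslant\varepsilon(\|h\|+\|c\|)$, where $u^*$ is the minimizer.

Blurring matrices are normalized, and normalized matrices have norm at most one. Put $M_B=B^{\mathrm T}B+\eta I$ and $f=B^{\mathrm T}h+\eta c$. The modulus-based iteration for (2) is

$$
z^{(j+1)}=(\alpha I+M_B)^{-1}\big((\alpha I-M_B)|z^{(j)}|+f\big),\qquad u^{(j)}=z^{(j)}+|z^{(j)}|.
$$

For $\alpha=\sqrt{\eta(1+\eta)}$ it is a contraction with factor $(\sqrt{1+\eta}-\sqrt\eta)/(\sqrt{1+\eta}+\sqrt\eta)$; see [5, 6]. When $B$ is a BCCB blurring matrix, tolerance $\varepsilon$ is thus reached in

$$
\mathcal O\Big(n\log n\cdot\eta^{-1/2}\log\frac1{\eta\varepsilon}\Big) \tag{3}
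$$

operations.

We count arithmetic operations, comparisons, and random draws. Randomness affects only the running time of our reductions, and their operation counts are expected values. We write $\Gamma(t)$ for a bound of the form

$$
\Gamma(t)=2^{C(\log_2t)^{2/3}},\qquad t\geqslant2,
$$

where the constant $C$ may change between occurrences. Thus $\Gamma(t)=t^{o(1)}$, and $\Gamma(t)$ absorbs fixed powers of itself and of $\log t$.

## 3. A universal point spread function

### 3.1. The blurring matrix

For an integer $\nu\geqslant2$, let $D$ be the smallest odd integer with $D\geqslant\max\{7,(\log_2\nu)^{1/3}\}$, and put

$$
Q=\lceil\nu^{1/(D-2)}\rceil,\qquad K=2^{3D+11}\lceil\log_2\nu\rceil .
$$

Let $N$ be the product of the $(D+1)/2$ smallest primes larger than $2QK$. By Bertrand's postulate, each of them is at most $2^{D+1}QK\leqslant\Gamma(\nu)$. Hence

$$
n=N^2\leqslant\nu^{1+3/(D-2)}\,2^{\mathcal O(D^2)}\lceil\log_2\nu\rceil^{D+1}\leqslant\nu\,\Gamma(\nu).
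$$

For each of these primes $r$, the points $(N/r,0)$ and $(0,N/r)$ generate two subgroups of order $r$. The group $\mathbb Z_N^2$ is the direct sum of these $D+1$ subgroups. Choose $D$ of them, $H_1,\dots,H_D$, and let $H=H_1\oplus\dots\oplus H_D$. Let $\Pi_i$ be the operator that averages an image over the cosets of $H_i$, and define

$$
A_\nu=\frac1D\sum_{i=1}^D\Pi_i .
$$

This is a symmetric BCCB blurring matrix. Its PSF has at most $\Gamma(\nu)$ nonzero entries, all in one row and one column of the image.

A *line in direction $i$* is a coset of $H_i$ that is contained in $H$. We denote by $\sigma(y)$ the vector of the sums of the image $y$ over all lines.

**Lemma 2.** *Every image $y$ satisfies $\|\sigma(y)\|\leqslant\Gamma(\nu)\|A_\nu y\|$. If $y$ is supported in $H$ and $\sigma(y)=0$, then $A_\nu y=0$.*

**Proof.** The $\Pi_i$ are commuting orthogonal projectors. Thus the eigenvalues of $A_\nu$ are nonnegative multiples of $1/D$, and $A_\nu\preceq DA_\nu^2$. With $r=\max_i|H_i|$, we obtain

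$$
\|\sigma(y)\|^2\leqslant r\sum_i\|\Pi_iy\|^2=rD\,y^{\mathrm T}A_\nu y\leqslant rD^2\|A_\nu y\|^2 .
$$

Under the assumptions of the second statement, $\Pi_iy=0$ for all $i$. □

### 3.2. Encoding a sparse matrix by boxes

In the remainder of this section, $G$ is a matrix with entries in $\{0,\pm1\}$. It has at most $\nu$ rows and columns altogether, and at most 12 nonzero entries in each row and column. Rows are denoted by $e$ and columns by $v$.

We form words $c=c_1\cdots c_D$ from an alphabet that has one letter $e$ for each row and two letters $v_0,v_1$ for each column.

* The *box of $v$* is $\{v_0,v_1\}^D$. On this box we put $g_v(c)=(-1)^j$, where $j$ is the number of letters $v_1$ in $c$.
* For each nonzero $G_{ev}$, we choose a *terminal* $t=t(e,v)$ in the box of $v$ that ends in $v_1$ and satisfies $g_v(t)=G_{ev}$. Different rows receive different terminals. This is possible because $2^{D-2}\geqslant12$.
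* The *box of $(e,v)$* consists of the words with $c_i\in\{e,t_i\}$ for all $i$. On this box we put $g_{ev}(c)=(-1)^j$, where $j$ is the number of letters in $c$ other than $e$.

The functions $g_v$ and $g_{ev}$ vanish outside their boxes. Let $o(v)=v_0\cdots v_0$ and $o(e)=e\cdots e$. A *corner* is a word that lies in a box or equals some $o(e)$. Since $D$ is odd, $g_{ev}$ equals $1$ at $o(e)$ and $-1$ at $t(e,v)$.

A word is a corner if and only if it satisfies two conditions:

1. It involves at most one row and at most one column.
2. If it contains $e$ and has a letter of $v$ in position $i$, then $G_{ev}\neq0$ and that letter is $t(e,v)_i$.

Any violation is visible in two positions. Therefore,

$$
\text{a word that agrees with some corner on each pair of positions is a corner.} \tag{4}
$$

There may be about $\nu$ letters, but each $H_i$ has at most $\Gamma(\nu)$ elements. The next lemma shows that the corners can nevertheless be placed in $H$ without creating new incidences.

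**Lemma 3.** *In $\nu\Gamma(\nu)$ operations one can compute maps $\varphi_i$ from the alphabet to $H_i$, $1\leqslant i\leqslant D$, with the following property. If $c,c'$ are corners, $I$ is a set of at least $D-2$ positions, and $\varphi_i(c_i)=\varphi_i(c_i')$ for all $i\in I$, then $c_i=c_i'$ for all $i\in I$.*

**Proof.** It suffices to consider $|I|=D-2$. The rows and columns are the nodes of a bipartite graph, whose edges are the nonzero entries of $G$. Call the edges and the isolated nodes *cells*. A *pattern* is a word of length $D$ in the nodes of one cell. Dropping the subscripts of its letters turns a corner into a pattern. Each node occurs in at most $2^{D+4}$ patterns.

Give each node $x$ independent uniform digits $\rho_1(x),\dots,\rho_D(x)\in\{1,\dots,Q\}$. Two patterns $\pi,\pi'$ *collide on $I$* if $\rho_i(\pi_i)=\rho_i(\pi_i')$ for all $i\in I$.

Fix $\pi$ and $I$, and condition on the digits of the nodes of $\pi$. Say that a cell is *hit* if one of its patterns collides with $\pi$ on $I$. At most 24 cells contain a node of $\pi$. Every cell meets at most 22 others, so the remaining cells can be split into 23 classes of pairwise disjoint cells.

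A class has at most $\nu$ cells. They are hit independently, each with probability at most $2^DQ^{-(D-2)}\leqslant2^D/\nu$. For $k=2^{D+3}\lceil\log_2\nu\rceil$, the probability of $k$ or more hits in a class is at most $2^{Dk}/k!\leqslant2^{-k}$. There are at most $23D^22^{D+4}\nu<2^{k-1}$ choices of $\pi$, $I$, and the class.

Thus, with probability at least $1/2$, at most $24+23k\leqslant24k$ cells are hit for every $\pi$ and $I$. We check this by sorting the patterns according to their digits on each $I$, and we draw new digits if the check fails.

Say that two distinct nodes *conflict* if they occur in patterns that collide on some $I$. The number of nodes that conflict with a given node is at most

$$
2^{D+4}\cdot\frac{D^2}{2}\cdot48k<K .
$$

We can therefore greedily assign colors $\chi(x)\in\{1,\dots,K\}$ so that conflicting nodes have different colors. Since $|H_i|>2QK$, we may let $\varphi_i(v_j)$ encode the triple $(\rho_i(v),\chi(v),j)$ and let $\varphi_i(e)$ encode $(\rho_i(e),\chi(e),0)$.

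Suppose that the codes of two corners agree on $I$. Then their patterns collide on $I$. In each position of $I$ the two nodes have the same color, so they are equal. The third components show that the letters are equal. Sorting and coloring require $\nu\Gamma(\nu)$ operations. □

We identify the corner $c$ with the pixel $\sum_i\varphi_i(c_i)$, and denote the set of these pixels by $\mathcal C$. By lemma 3, distinct corners are distinct pixels. Moreover, two corners lie on a common line in direction $i$ exactly when they agree outside position $i$.

**Theorem 4.** *The set $\mathcal C$ and its distinct pixels $o(v)$, $o(e)$, $t(e,v)$ have the following properties.*

*(a) For every vector $\xi$, there is an image $y$ supported in $\mathcal C$ with $A_\nu y=0$, $\|y\|\leqslant\Gamma(\nu)\|\xi\|$, and*

$$
y(o(v))=\xi_v,\qquad y(o(e))=(G\xi)_e,\qquad y(t(e,v))=0 .
$$

*At all pixels other than the $o(e)$, we have $|y|\leqslant\|\xi\|_\infty$.*

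*(b) Let the image $y$ be nonnegative outside $\mathcal C$, and put $\xi_v=y(o(v))$. Then the vector with entries*

$$
(G\xi)_e-y(o(e))-\sum_{v:\,G_{ev}\neq0}y(t(e,v)) \tag{5}
$$

*has norm at most $\Gamma(\nu)\|A_\nu y\|$.*

**Proof.** For (a), let

$$
y=\sum_v\xi_vg_v+\sum_{G_{ev}\neq0}G_{ev}\xi_v\,g_{ev}.
$$

In each direction, the corners of a box form collinear pairs of opposite sign. Thus $\sigma(y)=0$, and $A_\nu y=0$ by lemma 2. The stated values follow from the choice of signs. Every other corner lies in exactly one box and carries a value $\pm\xi_v$. Each $\xi_v$ appears in at most 13 boxes, which gives the bound for $\|y\|$.

We turn to (b), and first show that every pixel $z\in H\setminus\mathcal C$ lies on a line that misses $\mathcal C$. Otherwise, for each $i$ the line through $z$ in direction $i$ contains a corner $c^{(i)}$. By lemma 3, $c^{(i)}$ and $c^{(j)}$ agree outside the positions $i$ and $j$. Hence there is a word $c$ that agrees with each $c^{(i)}$ outside position $i$. By (4), $c$ is a corner. Its pixel is $z$, a contradiction.

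On lines that miss $\mathcal C$, the image $y$ is nonnegative. Its restriction to $H\setminus\mathcal C$ therefore has norm at most $\|\sigma(y)\|$. Let $\bar y$ be the restriction of $y$ to $\mathcal C$. The linear map $\sigma$ has norm at most $\Gamma(\nu)$, so lemma 2 yields

$$
\|\sigma(\bar y)\|\leqslant\Gamma(\nu)\|A_\nu y\| . \tag{6}
$$

We now express (5) by line sums of $\bar y$, and write $\equiv$ for equality up to a signed sum of these. Fix $e$ and $v$ with $G_{ev}\neq0$, and let $t=t(e,v)$. Let $t'$ be $t$ with its last letter replaced by $v_0$, and put $w_j=t_1\cdots t_j\,e\cdots e$. We use four kinds of lines.

(i) Consider a word in the box of $v$ that ends in $v_0$. A line through it in a direction $i<D$ contains exactly two corners, because all terminals end in $v_1$. Walking from $o(v)$ to $t'$ along at most $D-1$ such lines gives $y(t')\equiv g_v(t')\xi_v=-G_{ev}\xi_v$.

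(ii) The line through $t$ in direction $D$ contains exactly the corners $t$, $t'$, and $w_{D-1}$. Indeed, no other terminal agrees with $t$ in the first $D-1$ positions. Hence $y(w_{D-1})\equiv G_{ev}\xi_v-y(t)$.

(iii) For $2\leqslant j\leqslant D-1$, the line through $w_j$ in direction $j$ fixes both a letter $e$ and a letter of $v$. Its only corners are therefore $w_{j-1}$ and $w_j$. Since $D$ is odd, $y(w_1)\equiv-y(w_{D-1})$.

(iv) The line through $o(e)$ in direction 1 contains exactly $o(e)$ and the corners $w_1$ that belong to the columns $v$ with $G_{ev}\neq0$.

Combining these relations gives

$$
y(o(e))\equiv\sum_{v:\,G_{ev}\neq0}\big(G_{ev}\xi_v-y(t(e,v))\big).
$$

At most $24D$ lines are used for each row, and each line is used for at most 12 rows. By the Cauchy–Schwarz inequality, the vector (5) has norm at most $\sqrt{288D}\,\|\sigma(\bar y)\|$. The assertion now follows from (6). □

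## 4. Principal submatrices of the blurring matrix

We first pass from real matrices with arbitrary sparsity pattern to the matrices of section 3.2, with little loss in conditioning.

**Lemma 5.** *Let $B$ be $s$-sparse and normalized, and let its entries be integer multiples of $4^{-\beta}$ for an integer $\beta\geqslant1$. In $\mathcal O(s\beta^2)$ operations one can construct a matrix $G$ with $\mathcal O(s\beta^2)$ rows and columns, entries in $\{0,\pm1\}$, and at most six nonzero entries in each row and column. It consists of two blocks of rows, $G_{\rm out}$ and $G_{\rm int}$. Its argument $\xi$ has a designated subvector $u$, and the following hold.*

*(a) Every $u$ extends to a vector $\xi$ with $G_{\rm out}\xi=Bu$, $G_{\rm int}\xi=0$, and $\|\xi\|\leqslant5\beta\|u\|$.*

*(b) Every $\xi$ satisfies $\|G_{\rm out}\xi-Bu\|\leqslant3\beta\|G_{\rm int}\xi\|$.*

**Proof.** Write each $|B_{ij}|$ as a sum of at most $4\beta$ *terms* $4^{-l}$ with $1\leqslant l\leqslant\beta$. The terms in a column sum to at most one. By the converse part of Kraft's inequality [22], they are the leaves of a rooted tree in which each vertex has at most four children and a term $4^{-l}$ has depth $l$. Construct such a tree for every column and every row, and identify the two leaves of each term.

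Direct the edges from the column roots to the leaves, and from the leaves to the row roots. Give every edge the weight $1/2$, and multiply the weight of the edge leaving a leaf by the sign of the corresponding entry of $B$. Let $T$ be the weighted adjacency matrix, with rows indexed by the heads of the edges.

Up to permutations of rows and columns, the nonzero part of $T$ is block diagonal. Each block is one row or one column with at most four entries $\pm1/2$. Thus $\|T\|\leqslant1$. Since $T^{2\beta+1}=0$, we get $\|(I-T)^{-1}\|\leqslant2\beta+1$.

Let $E$ insert a vector at the column roots, and let $F$ read the row roots. Each term $4^{-l}$ corresponds to one path of weight $\pm4^{-l}$ between two roots. Therefore $B=F(I-T)^{-1}E$.

Let $\xi=(\zeta,\zeta')$, where both parts are indexed by the vertices, and put $u=E^{\mathrm T}\zeta$ and $G_{\rm out}\xi=F\zeta$. Let $G_{\rm int}\xi$ consist of $\zeta-\zeta'$ and of the entries of $\zeta+\zeta'-2T\zeta$ at the vertices that are not column roots. This matrix has the stated entries and sparsity.

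For (a), take $\zeta=\zeta'=(I-T)^{-1}Eu$. For (b), average the two kinds of rows of $G_{\rm int}$. This shows that $(I-T)\zeta=Eu+d$ with $\|d\|\leqslant\|G_{\rm int}\xi\|$. Hence $G_{\rm out}\xi-Bu=F(I-T)^{-1}d$, which gives the bound. □

**Theorem 6.** *Let $B$ be $s$-sparse and normalized. There is a $\nu$, depending only on $s$ and $\eta$, such that $A=A_\nu$ has order $n\leqslant s\Gamma(s/\eta)$ and the following holds. In $s\Gamma(s/\eta)$ operations one can compute a set $S$ of pixels and distinct pixels $o_j\in S$, one for each column of $B$, for which the symmetric matrix $\Sigma$ defined by*

$$
u^{\mathrm T}\Sigma u=\min\{y^{\mathrm T}M_Ay:\ \operatorname{supp}y\subseteq S,\ y(o_j)=u_j\ \text{for all } j\}
$$

*satisfies*

$$
\Gamma(s/\eta)^{-1}M_B\preceq\Sigma\preceq\Gamma(s/\eta)\,M_B . \tag{7}
$$

The matrix $\Sigma$ is a Schur complement of the principal submatrix of $M_A$ indexed by $S$.

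**Proof.** Let $\beta=\lceil\log_4(s/\eta)\rceil$. Round the entries of $B$ toward zero to multiples of $4^{-\beta}$. The result $\widetilde B$ is normalized and satisfies $\|B-\widetilde B\|^2\leqslant\eta$. Hence $\frac13M_B\preceq M_{\widetilde B}\preceq3M_B$, and we may assume that $B=\widetilde B$.

Apply lemma 5 and then theorem 4, with $\nu$ a sufficiently large fixed multiple of $s\beta^2$. Both $\beta$ and $\Gamma(\nu)$ are bounded by $\Gamma(s/\eta)$. Let $S$ be $\mathcal C$ without the pixels $o(e)$ and the terminals. Let the $o_j$ be the pixels $o(v)$ of the columns of $G$ that form the subvector $u$.

Given $u$, take $\xi$ from lemma 5(a) and its image from theorem 4(a). Setting the entries at the pixels $o(e)$ to zero gives an admissible $y$. The removed part has norm $\|G\xi\|=\|Bu\|$. Therefore

$$
\|Ay\|\leqslant\|Bu\|,\qquad\|y\|\leqslant5\beta\,\Gamma(\nu)\|u\|,
$$

which proves the upper bound in (7).

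Conversely, let $y$ be admissible and put $\xi_v=y(o(v))$. Theorem 4(b) gives $\|G\xi\|\leqslant\Gamma(\nu)\|Ay\|$, and lemma 5(b) gives $\|Bu\|\leqslant4\beta\|G\xi\|$. Together with $\|u\|\leqslant\|y\|$, this proves the lower bound. □

## 5. Conditional optimality of the modulus-based method

The data in (2) can force any chosen set of constraints to be active. This turns theorem 6 into a reduction.

**Theorem 7.** *Let $B$ be $s$-sparse and normalized. Problem (2) can be solved with tolerance $\varepsilon$ by solving at most $\Gamma(s/\eta)\log(1/\varepsilon)$ problems (2) for a single blurring matrix $A_\nu$ of order $n\leqslant s\Gamma(s/\eta)$. These problems have the same parameter $\eta$ and tolerance $\varepsilon(\eta/s)^{\mathcal O(1)}$. At most $s\Gamma(s/\eta)\log(1/\varepsilon)$ further operations are required.*

**Proof.** Use the notation of theorem 6, and let $\Gamma\geqslant1$ be the factor in (7). Then $W=\Gamma\Sigma$ satisfies $M_B\preceq W\preceq\Gamma^2M_B$. For $u\geqslant0$, put $d=M_Bu-f$ and

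$$
\Phi(u)=\arg\min_{u'\geqslant0}\ 2d^{\mathrm T}(u'-u)+\|u'-u\|_W^2 ,
$$

where $\|u\|_W^2=u^{\mathrm T}Wu$. This is the projection of $u-W^{-1}d$ onto the nonnegative orthant in the $W$-norm. Thus $\Phi(u^*)=u^*$, and

$$
\|\Phi(u)-u^*\|_W\leqslant(1-\Gamma^{-2})\|u-u^*\|_W . \tag{8}
$$

We show that one deblurring problem evaluates $\Phi$. Let $g$ be the image with entries $d_j/\Gamma$ at the pixels $o_j$ and zeros elsewhere. Let $y^*$ minimize $y^{\mathrm T}M_Ay+2g^{\mathrm T}y$ over the images supported in $S$ with $y(o_j)\geqslant-u_j$. By the definition of $\Sigma$, we have $\Phi(u)_j=u_j+y^*(o_j)$.

Since $y=0$ is feasible, $(y^*)^{\mathrm T}(M_Ay^*+g)\leqslant0$. Hence $\|y^*\|\leqslant\|d\|/\eta$. All entries of $y^*$ and $M_Ay^*$ are therefore bounded in modulus by $\rho=2\|d\|/\eta$.

Let $z$ equal $u_j$ at $o_j$, equal $\rho$ on the rest of $S$, and vanish outside $S$. Let $g'$ equal $g$ on $S$ and $\rho$ outside $S$. Consider the problem

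$$
\min_{x\geqslant0}\ \|Ax-Az\|^2+\eta\|x-(z-g'/\eta)\|^2 . \tag{9}
$$

The image $x^*=z+y^*$ is nonnegative, and half the gradient of (9) at $x^*$ is $M_Ay^*+g'$. On $S$, the complementarity conditions follow from those for $y^*$. Outside $S$, we have $x^*=0$ and $M_Ay^*+g'\geqslant0$. Thus $x^*$ solves (9), and $x^*(o_j)=\Phi(u)_j$.

The data of (9) have norm $\mathcal O(\sqrt n\,\eta^{-2}(\|u\|+\|f\|))$. Put $\Delta=\|h\|+\|c\|$. We have

$$
\|f\|\leqslant\Delta,\qquad\|u\|\leqslant\|u-u^*\|+\Delta/\eta,\qquad\eta I\preceq W\preceq2\Gamma^2I .
$$

Solve (9) with tolerance $\varepsilon(\eta/s)^C$, and let $u^+\geqslant0$ consist of the entries at the pixels $o_j$. For a sufficiently large constant $C$, these bounds and (8) give

$$
\|u^+-u^*\|_W\leqslant\Big(1-\frac1{2\Gamma^2}\Big)\|u-u^*\|_W+\frac{\varepsilon\sqrt\eta}{4\Gamma^2}\Delta .
$$

Starting from $u=0$, we obtain $\|u-u^*\|\leqslant\varepsilon\Delta$ after $\mathcal O(\Gamma^2\log(\Gamma/(\eta\varepsilon)))$ steps. Apart from the solution of (9), each step requires vector operations and one product with each of $A$, $B$, and $B^{\mathrm T}$. □

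**Corollary 8.** *Let $\lambda\geqslant1$ and $\gamma\geqslant0$. Assume that some algorithm solves (2) for all matrices $A_\nu$ in $n^\lambda\eta^{-\gamma}\log^{\mathcal O(1)}(n/(\eta\varepsilon))$ operations. Let $B$ be $s$-sparse and normalized.*

*(a) Problem (2) can be solved in $s^\lambda\eta^{-\gamma}\,\Gamma(s/\eta)\log^{\mathcal O(1)}(1/\varepsilon)$ operations.*

*(b) Given $\kappa$ with $B^{\mathrm T}B\succeq\kappa^{-2}I$, the unconstrained minimizer $u^\dagger$ of $\|Bu-h\|$ can be computed with error at most $\varepsilon\|h\|$ in $s^\lambda\kappa^{2\gamma}\,\Gamma(s\kappa)\log^{\mathcal O(1)}(1/\varepsilon)$ operations.*

**Proof.** Part (a) follows from theorem 7. For (b), let $\eta=\kappa^{-2}$, and let $u_c$ solve (2) without the constraint. Then $u_c-u^\dagger=\eta M_B^{-1}(c-u^\dagger)$, so the map $c\mapsto u_c$ at least halves the error.

Let $\rho=(\|h\|+\|c\|)/\eta\geqslant\|u_c\|_\infty$, and let $\mathbf 1$ be the vector of ones. The vector $u_c+\rho\mathbf 1$ solves the constrained problem (2) with data $h+\rho B\mathbf 1$ and $c+\rho\mathbf 1$. Starting from $c=0$, it therefore suffices to apply (a) $\mathcal O(\log(\kappa/\varepsilon))$ times with tolerance $\varepsilon(s\kappa)^{-\mathcal O(1)}$. □

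The converse of (a) also holds up to the factor $\Gamma$, because $A_\nu$ is itself normalized and $n\Gamma(n)$-sparse.

By (3), the modulus-based method attains $(\lambda,\gamma)=(1,1/2)$. For these values, part (b) reproduces the bound $\mathcal O(s\kappa\log(\kappa/\varepsilon))$ for conjugate gradients applied to the normal equations, up to subpolynomial factors. Any deblurring method with $\lambda=1$ and $\gamma<1/2$ would improve that bound by a power of $\kappa$ whenever $\kappa$ grows like a power of $s$. No restriction is placed on how the method uses the FFT or the entries of $A$.

## 6. Constrained $\ell_p$–$\ell_q$ minimization

### 6.1. Reduction from linear programming

Problem (1) has no vector $c$, so the instance must now be encoded in the blurred image alone.

**Definition 9.** A *linear program* consists of an $s$-sparse integer matrix $B$ with entries of modulus at most $U\geqslant1$, a vector $h$, and numbers $R\geqslant1$ and $0<\delta\leqslant1$, such that $Bu\leqslant h$ for some $u$ with $\|u\|_\infty\leqslant R$. A *solution* is a vector $u$ with $Bu\leqslant h+\delta\mathbf 1$. We put $\Theta=sUR/\delta$.

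A linear objective is brought into this form by adjoining the dual constraints and the inequality that closes the duality gap.

**Lemma 10.** *For every linear program, one can compute $\nu=\mathcal O(s\log^2(sU))$ and, in $\nu\Gamma(\nu)$ operations, an image $z$ with $\|z\|_\infty\leqslant\Theta^{\mathcal O(1)}$ such that the following hold.*

*(a) There is an image $y^\circ$ with $A_\nu y^\circ=0$, $z+y^\circ\geqslant0$, and $\|y^\circ\|_\infty\leqslant\Theta^{\mathcal O(1)}$.*

*(b) For an absolute constant $C_0$, every $x\geqslant0$ with $\|A_\nu(x-z)\|\leqslant\Theta^{-C_0}$ yields a solution of the linear program as a designated subvector of $x-z$.*

**Proof.** Replace each $h_i$ by $\min\{h_i,sUR\}$. This preserves the assumption in definition 9 and gives $\|h\|_\infty\leqslant sUR$. Let $\beta=\lceil\log_4(sU)\rceil$, and apply lemma 5 to the normalized matrix $4^{-\beta}B$. Put

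$$
G'=\begin{bmatrix}-G_{\rm out}\\G_{\rm int}\\-G_{\rm int}\end{bmatrix},\qquad h'=\begin{bmatrix}4^{-\beta}h\\0\\0\end{bmatrix},
$$

and apply theorem 4 to $G'$. Let $z(o(e))=h'_e$. Let $z$ vanish at the terminals and outside $\mathcal C$, and let it equal $5\beta\sqrt s\,R$ at all other corners.

Extend a vector $u$ with $Bu\leqslant h$ and $\|u\|_\infty\leqslant R$ as in lemma 5(a). Then $G'\xi+h'\geqslant0$ and $\|\xi\|_\infty\leqslant5\beta\sqrt s\,R$. The image provided by theorem 4(a) has the properties required in (a).

For (b), put $y=x-z$, which is nonnegative outside $\mathcal C$, and put $\xi_v=y(o(v))$. We have $y(o(e))\geqslant-h'_e$ and $y(t(e,v))\geqslant0$. Theorem 4(b) gives

$$
G'\xi+h'\geqslant-\delta'\mathbf 1,\qquad\delta'=\Gamma(\nu)\|A_\nu y\| .
$$

In particular, $\|G_{\rm int}\xi\|\leqslant\sqrt\nu\,\delta'$. By lemma 5(b), the subvector $u$ of $\xi$ satisfies

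$$
Bu\leqslant h+4^\beta(1+3\beta\sqrt\nu)\,\delta'\,\mathbf 1 .
$$

The last term is at most $\delta\mathbf 1$ when $C_0$ is large enough. □

We assume that the number of rows of $L$ and the moduli of its entries are bounded by a fixed power of $n$. This covers the identity, finite difference matrices, and the framelet operator used in [1].

**Theorem 11.** *Fix $0<p,q\leqslant2$. There is a constant $C$ with the following property. For every linear program, one can compute $\nu=\mathcal O(s\log^2(sU))$ and, in $\nu\Gamma(\nu)$ operations, an image $b$ with $n\leqslant\nu\Gamma(\nu)$ pixels and $\|b\|_\infty\leqslant\Theta^C$. For $A=A_\nu$ and $0\leqslant\mu\leqslant\Theta^{-C}$, a solution of the linear program is obtained in $\mathcal O(n)$ operations from any $x\geqslant0$ with*

$$
\mathcal J(x)\leqslant\inf_{x'\geqslant0}\mathcal J(x')+\Theta^{-C}.
$$

*Consequently, if for some $\lambda\geqslant1$ the minimum in (1) can be attained within $\varepsilon$, for all BCCB blurring matrices and $0<\mu\leqslant1$, in $n^\lambda\log^{\mathcal O(1)}\big(n(1+\|b\|)/(\mu\varepsilon)\big)$ operations, then every linear program can be solved in $s^{\lambda+o(1)}\log^{\mathcal O(1)}\Theta$ operations.*

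**Proof.** Let $b=Az$, with $z$ from lemma 10. The fidelity term vanishes at the feasible point $z+y^\circ$, so the infimum is at most $\mu\Theta^{\mathcal O(1)}$. Hence

$$
\|Ax-b\|\leqslant\sqrt n\,\big(p\,\mathcal J(x)\big)^{1/p}\leqslant\sqrt n\,\big(\Theta^{\mathcal O(1)-C}\big)^{1/p}\leqslant\Theta^{-C_0}
$$

for sufficiently large $C$. Now apply lemma 10(b). □

The theorem includes nonnegative least squares and the whole convex range $p,q\geqslant1$. For $p=q=1$ and $L=I$, problem (1) with $A=A_\nu$ is in turn a linear optimization problem with $n^{1+o(1)}$ nonzero coefficients. When $p<1$ or $q<1$, the theorem concerns global minimization and not stationary points.

### 6.2. Other image sizes and point spread functions

The side length in section 3.1 is a product of special primes, and the PSF does not resemble an optical one. Neither feature is essential for theorem 11. The *Gaussian PSF of width $w$* is obtained by periodizing and normalizing $\exp(-\|i\|^2/(2w^2))$, $i\in\mathbb Z^2$.

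**Proposition 12.** *Theorem 11 holds in each of the following variants.*

*(a) The side length of the image is prescribed arbitrarily in an interval $[N_0,2N_0]$, and the PSF is chosen suitably. In particular, the side length may be a power of two.*

*(b) For a given $0<\tau\leqslant1$, the PSF is within $\ell_1$-distance $2\tau$ of a given Gaussian PSF of any width $w\geqslant C\sqrt{\log(\Theta/\tau)}$. Here $\Theta/\tau$ replaces $\Theta$.*

*In both variants the number of pixels grows by a factor $\mathcal O(\log^2\Theta)$, and the operation counts grow by polylogarithmic factors.*

**Proof.** Let $z$ and $y^\circ$ be as in lemma 10, and let $a$ be the PSF of $A_\nu$. For an integer $k\geqslant1$, we construct a blurring matrix $A'$ and an image $b'$ with two properties:

1. Some nonnegative image with entries at most $(k\Theta)^{\mathcal O(1)}$ has residual norm at most $2^{-k/2}(k\Theta)^{\mathcal O(1)}$.
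2. Every nonnegative image with residual norm $r$ yields an $x\geqslant0$ with $\|A_\nu(x-z)\|\leqslant(k\Theta)^{\mathcal O(1)}r$.

With $k$ a large multiple of $\log\Theta$, the proof of theorem 11 then applies.

*Variant (a).* Let $g$ be the $k$-fold convolution on $\mathbb Z^2$ of the uniform distribution on $\{0,\dots,N-1\}^2$. For an image $y$, let $Ey$ be its periodic extension multiplied by $N^2g$. Let $F$ sum a finitely supported array on $\mathbb Z^2$ over the residue classes modulo $N$. Then $FE=I$, and $F$ maps convolutions to convolutions. Let $N_0=3kN$. We take the PSF $a'=Ea$ and the image $b'=a'*Ez$, which is supported in $[0,2kN)^2$.

The image $E(z+y^\circ)$ is nonnegative. Its residual $a'*Ey^\circ$ has the Fourier transform

$$
\sum_{\zeta,\zeta'}\hat a(\zeta)\,\hat y^\circ(\zeta')\,\hat g(\omega-\zeta)\,\hat g(\omega-\zeta'),
$$

where $\zeta,\zeta'$ range over $(2\pi/N)\mathbb Z_N^2$. The terms with $\zeta=\zeta'$ vanish because $A_\nu y^\circ=0$. In every other term, one of the two arguments of $\hat g$ has a coordinate at distance at least $\pi/N$ from $2\pi\mathbb Z$. At that argument,

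$$
|\hat g|\leqslant\big(N\sin(\pi/(2N))\big)^{-k}\leqslant2^{-k/2}.
$$

The entries of the residual are therefore at most $n^2\|y^\circ\|_12^{-k/2}$ in modulus. This is the first property.

Now let $x'\geqslant0$ have residual norm $r$. Choose $j\in[0,kN)^2$ with $a'(j)\geqslant(kN)^{-2}$. If the pixel $i$ lies outside the square $[0,2kN)^2-j$, then $b'(i+j)=0$, and hence $x'(i)\leqslant(kN)^2r$. Set these entries to zero, and call the result $x''$. Both $a'*x''$ and $b'$ are supported in $[0,3kN)^2-j$, so no wrap-around occurs. Thus $x=Fx''\geqslant0$ satisfies $A_\nu(x-z)=F(a'*x''-b')$, which gives the second property.

*Variant (b).* Use the side length $(2k+1)N$, and identify $\mathbb Z_N^2$ with the sublattice of spacing $2k+1$. Let $\widetilde A$ be convolution with $a$ placed on this sublattice, and let $A_0$ be the Gaussian blurring matrix. Put $A'=(1-\tau)A_0+\tau\widetilde A$. Let $z'$ equal $z$ on the sublattice, and let it equal the bound for $\|y^\circ\|_\infty$ from lemma 10 elsewhere. Put $b'=A'z'$.

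The matrices $A_0$ and $\widetilde A$ commute and are positive semidefinite, the former by Poisson summation. Thus $\|\widetilde Ay\|\leqslant\|A'y\|/\tau$. Since $\widetilde A$ acts separately on the cosets of the sublattice, restriction to the sublattice gives the second property.

For the first property, place $y^\circ$ on the sublattice and convolve it horizontally with the mask

$$
(-1)^j\binom{2k}{k+j}\Big/\binom{2k}{k},\qquad|j|\leqslant k .
$$

The central coefficient is one, and the others have modulus less than one. The result $y'$ therefore satisfies $z'+y'\geqslant0$ and $\widetilde Ay'=0$.

For $|\omega_1|\leqslant\pi$, the symbol of the mask is at most $(2k+1)\sin^{2k}(\omega_1/2)$. For $w\geqslant1$, the symbol of $A_0$ is at most $3\exp(-w^2\omega_1^2/2)$. Let $w^2\geqslant3k$. Considering $|\omega_1|\leqslant1$ and $|\omega_1|>1$ separately, we obtain

$$
\|A'y'\|\leqslant3(2k+1)4^{-k}\|y^\circ\| ,
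$$

which is the first property. □

## 7. Conclusions

We have shown that one explicit family of BCCB blurring matrices contains, up to subpolynomial factors in size and conditioning, every normalized sparse matrix, and that a nonnegativity constraint suffices to select it. In the worst case, nonnegative deblurring is therefore as hard as general sparse nonnegative least squares. At high accuracy and with a small regularization parameter, it is at least as hard as linear programming. The exponent in the cost of the modulus-based method can be lowered at nearly linear cost in $n$ only if the same is possible for the conjugate gradient bound.

The results are asymptotic, and the factor $\Gamma$ is large at practical image sizes. We do not know whether it can be replaced by a power of the logarithm.
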